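# Beyond the Euler scheme: logarithmic oracle complexity for globally asymptotically stable semialgebraic inclusions, and bounds for other tame inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Teel proved that the Euler scheme for an asymptotically stable differential inclusion is semiglobally, practically stable. We obtain exact convergence, with rates, from the same information: one arbitrary velocity per step. A single deterministic rule converges to the attractor of every globally asymptotically stable inclusion satisfying the usual basic conditions. The number of its iterates farther than $\varepsilon$ from the attractor is $O(\log(1/\varepsilon))$ for semialgebraic inclusions, which is optimal. It is polylogarithmic for subanalytic inclusions, and $\varepsilon^{-o(1)}$ in every polynomially bounded o-minimal structure. No gradient structure, monotonicity or function values are used.

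These bounds count evaluations only. If there are finitely many equilibria and a cube around the attractor is known, an explicit space-dilation algorithm needs polylogarithmically many arithmetic operations in the semialgebraic case, and $\varepsilon^{-o(1)}$ in the other two. All constants depend on the inclusion.

## 1 Introduction

### 1.1 Background

We consider the problem of approaching an asymptotically stable compact set $\mathcal A$ of an inclusion $\dot x\in F(x)$, given a subroutine that returns one arbitrary element of $F(x)$. The main theorem of Teel [24, Theorem 2] concerns the Euler scheme
$$x_{k+1}\in x_k+\tau F(x_k). \tag{1}$$
Fix a compact subset of the basin of attraction and a neighborhood of $\mathcal A$. For small $\tau$, the neighborhood contains a set that is asymptotically stable for (1) and attracts the compact subset. Teel derives quasi-Newton algorithms for a regular function $f$ by taking $F=-\overline{\mathrm{co}}\{\mathcal M\,\partial f\}$, for suitable sets of matrices $\mathcal M(x)$. Such an $F$ is usually not a gradient, and it can be multivalued on open sets.

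Vanishing steps give exact convergence of sequences that stay in a compact part of the basin [3], [13]. For tame functions, the case $F=-\partial f$ has received much attention. The results include convergence [9], [15], bounds under evaluation errors [5], and polynomial rates [8]. For general $F$, no choice of steps in (1) guarantees more than a polynomial rate, even if $F$ is semialgebraic (Proposition 3 below).

The published faster methods that we know need additional structure. Linear and nearly linear rates in nonsmooth minimization rest on growth and smoothness conditions [10], [29]. For non-gradient problems, the closest results are ellipsoid methods with $O(\log(1/\varepsilon))$ iterations under the Minty condition [1], [23]. In dynamical terms, that condition asks that the Euclidean distance to some point be nonincreasing along all solutions.

### 1.2 Contribution

We keep Teel's stability assumption and subroutine, and change how the next point is chosen. We assume that the basin has nonzero Euler characteristic and that an open set between $\mathcal A$ and the basin is known. Both requirements are automatic under global asymptotic stability.

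Theorem 1 bounds the total number of iterates that fail to be $\delta$-approximate equilibria. The bound is $O(\log(1/\delta))$ for semialgebraic $F$, and remains so if the definition of $F$ also uses the exponential function. It is polylogarithmic for subanalytic $F$, and $\delta^{-o(1)}$ in every o-minimal structure. The rule is not told which case holds, and it tolerates evaluation errors of order $\delta$. Corollary 1 gives bounds on the distance to $\mathcal A$ in polynomially bounded structures.

That rule uses unlimited computation between evaluations. Theorem 2 gives a convergence rate faster than every power when arithmetic is counted too. It assumes a polynomially bounded structure, exact evaluations, finitely many equilibria, and a known cube in the basin that surrounds $\mathcal A$.

Several ingredients are borrowed.

- Theorem 1 combines predictors that may abstain [12] with the fixed-point choice used in defensive forecasting [26]. Discarding a fixed fraction of the candidates at a central point is the idea of the center-of-gravity method, and was used for contractions in [7].
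- The algorithm of Theorem 2 applies space dilation [22] to the coefficients of a vector field. This follows the "ellipsoid against hope" [17] and its polynomial version [28].
- Our degree bound for the field uses Newman's polynomials [16] in the manner of [2], and an idea of Renegar [20] on root finding.

Section 2 fixes notation. Section 3 proves the bounds on evaluations and discusses their sharpness. Section 4 treats the explicit algorithm.

## 2 Definitions

We write $\overline{\mathcal B}$ for the closed unit ball of $\mathbb R^n$ and $|x|_{\mathcal A}$ for the distance from $x$ to $\mathcal A$. As in [24], $F$ satisfies the **basic conditions** if it is upper semicontinuous with nonempty, compact, convex values. We set
$$F_\delta(x):=\overline{\mathrm{co}}\,F(x+\delta\overline{\mathcal B})+\delta\overline{\mathcal B}.$$
An **equilibrium** is a point with $0\in F(x)$. A compact set is **asymptotically stable** if it is Lyapunov stable and attracts all solutions that start near it. Its **basin** consists of the points from which all solutions are complete and converge to it.

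A **$\delta$-oracle** answers a query $x_k$ with some $w_k\in F_\delta(x_k)$, possibly chosen adversarially. It is **exact** if $\delta=0$. A **rule** determines each $x_k$ from the earlier queries and answers.

For a compact set $S\subset\mathbb R^n\times\mathbb R^n$, put
$$S(x):=\{w:(x,w)\in S\},\qquad S^\delta:=S+\delta(\overline{\mathcal B}\times\overline{\mathcal B}),\qquad Z(S):=\{x:0\in\mathrm{co}\,S(x)\}.$$
The set $Z(S)$ is compact by Carathéodory's theorem. Hausdorff distances refer to the norm $\max\{|x|,|w|\}$.

There is a continuous **separating field** $\nu$ on $\mathbb R^n\setminus Z(S)$, meaning that $\langle w,\nu(x)\rangle>0$ for all $w\in S(x)$. Indeed, a vector that works at one point works nearby, and a partition of unity combines these vectors.

For o-minimal structures on the real field we refer to [11]. We call $F$ **semialgebraic**, **subanalytic** or **definable** if its graph over each compact cube has that property. The semialgebraic sets form a polynomially bounded o-minimal structure, and the compact subanalytic sets belong to another. The structure $\mathbb R_{\exp}$ generated by the exponential is o-minimal [27]. We use the following facts.

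- **(F1)** In a polynomially bounded structure, a definable function that tends to $0$ as $\delta\downarrow0$ is at most $\delta^\theta$ for small $\delta$, for some $\theta\in(0,1]$.
- **(F2)** A definable family of sets cuts out at most $Cm^C$ subsets of any $m$-point set, where $C$ depends only on the family [11, Chapter 5].
- **(F3)** A compact subanalytic subset of $\mathbb R^N$ is the image, under an analytic map, of a compact analytic manifold of dimension at most $N$ [4, Theorem 0.1].
- **(F4)** For each $r$, a bounded definable subset of $\mathbb R^N$ is a finite union of images of $(0,1)^N$ under $C^r$ maps whose derivatives up to order $r$ are bounded [18].
- **(F5)** A finite Borel measure $\mu$ on $\overline{\mathcal B}$ has a **centerpoint** $v\in\overline{\mathcal B}$: for all $u$, $\mu\{y:\langle u,y-v\rangle\le0\}\ge\mu(\overline{\mathcal B})/(n+1)$ [19].

## 3 Bounds on the number of evaluations

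The following is the hypothesis of [24, Theorem 2].

**Assumption 1** *$F$ satisfies the basic conditions, and $\mathcal A$ is a nonempty, compact, asymptotically stable set of $\dot x\in F(x)$ with basin $\mathcal G$.*

### 3.1 A consequence of asymptotic stability

By the converse theorem of Teel and Praly [25], $\mathcal G$ is open and carries a smooth function $V\ge0$ that vanishes exactly on $\mathcal A$, has compact sublevel sets, and satisfies
$$\langle\nabla V(x),w\rangle\le-V(x)\qquad\forall x\in\mathcal G,\ w\in F(x). \tag{2}$$
Below, $\deg$ is the Brouwer degree at $0$ and $\chi$ is the Euler characteristic.

**Proposition 1** *Let Assumption 1 hold, and let $U$ be a bounded open set with $\mathcal A\subset U$ and $\overline U\subset\mathcal G$. Then $\deg(\nabla V,U)=\chi(\mathcal G)$. If $\mathrm{co}\,\mathcal A\subset\mathcal G$, then $\chi(\mathcal G)=1$.*

**Remark 3.1** Thus $\chi(\mathcal G)=1$ if $\mathcal G=\mathbb R^n$ or if $\mathcal A$ is a point. ■

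**Proof.** By (2), $\nabla V\ne0$ off $\mathcal A$. Hence $\Omega=\{V\le1\}$ is a compact manifold with boundary, and $\mathcal G$ deformation retracts onto it along gradient lines. Excision and the Poincaré–Hopf theorem give $\deg(\nabla V,U)=\chi(\Omega)=\chi(\mathcal G)$.

If $\mathrm{co}\,\mathcal A\subset\mathcal G$, then $\mathcal A$ has a convex neighborhood in $\mathcal G$. The flow of $-\nabla V$ carries $\Omega$ into this neighborhood. So the homotopy equivalence $\Omega\hookrightarrow\mathcal G$ is null-homotopic, and $\mathcal G$ is contractible. ■

### 3.2 The size of tame classes

For a uniformly bounded class $\mathcal K$ of nonempty compact subsets of $\mathbb R^{2n}$, let $h(\mathcal K,\delta)$ be the logarithm of the smallest cardinality of a $\delta$-net in the Hausdorff distance. The following estimates are of a standard kind.

**Proposition 2** *There are uniformly bounded classes $\mathcal K_1,\mathcal K_2,\dots$ with the following property. A nonempty compact set $\Gamma\subset\mathbb R^{2n}$ belongs to a class $\mathcal K_i$ for which $h(\mathcal K_i,\delta)$ is*

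*(a) $O(\delta^{-2n})$, with no further assumption;*

*(b) $O(\delta^{-\gamma})$, for any prescribed $\gamma>0$, if $\Gamma$ is definable in some o-minimal structure;*

*(c) $O(\log^{2n+1}(1/\delta))$, if $\Gamma$ is subanalytic;*

*(d) $O(\log(1/\delta))$, if $\Gamma$ is definable in $\mathbb R_{\exp}$.*

**Proof.** For each positive integer $b$ we list countably many classes of compact subsets of $[-b,b]^{2n}$.

(a) Take all such sets. Each is determined within $\delta$ by the cells that it meets in a grid of $O(\delta^{-2n})$ cubes.

(b) For each $r$, take the unions of at most $b$ images of $(0,1)^{2n}$ under maps of $C^r$ norm at most $b$. These maps have $\delta$-entropy $O(\delta^{-2n/r})$ in the uniform norm [14]. Apply (F4) with $r\ge2n/\gamma$.

(c) Take the unions of at most $b$ images of $[-1,1]^{2n}$ under maps that extend holomorphically, with bound $b$, to the polydisc of radius $2$. Such a map is determined within $\delta$ by $O(\log^{2n}(1/\delta))$ Taylor coefficients of $O(\log(1/\delta))$ bits each. Apply (F3), covering the manifold by small charts.

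(d) There are countably many families definable in $\mathbb R_{\exp}$ without parameters, and every definable set belongs to one of them. For each family, take its nonempty compact members in $[-b,b]^{2n}$. Whether a member meets the cube with a given center and side is a definable condition. By (F2), only $\delta^{-O(1)}$ sets of grid cells occur. ■

### 3.3 From the inclusion to a convergent sequence

**Theorem 1** *For each nonempty open set $\mathcal O\subset\mathbb R^n$ there is a rule with the following property. Let Assumption 1 hold with $\mathcal A\subset\mathcal O\subset\mathcal G$ and $\chi(\mathcal G)\neq0$. Then there exist $\delta^*\in(0,1/2]$ and a compact set $K\subset\mathcal O$ such that, for each $\delta\in(0,\delta^*]$ and each $(\delta/8)$-oracle, all iterates lie in $K$ and*
$$\#\{k:0\notin F_\delta(x_k)\}\le
\begin{cases}
C\delta^{-2n}&\text{in all cases},\\
C_\gamma\delta^{-\gamma}\ \ \forall\gamma>0&\text{if $F$ is definable in some o-minimal structure},\\
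C\log^{2n+1}(1/\delta)&\text{if $F$ is subanalytic},\\
C\log(1/\delta)&\text{if $F$ is semialgebraic, or definable in $\mathbb R_{\exp}$}.
\end{cases}$$
*The constants depend on $F$ and $\mathcal O$, but not on $\delta$ or the oracle.*

**Proof.** The rule keeps weights on countably many vector fields $X$. Each field predicts that $\langle w,X(x)\rangle>0$, and abstains where it vanishes. We query a point where a fixed fraction of the predictions must fail.

*Step 1: the fields.* For $i,j\ge1$, fix a smallest $2^{-j}$-net $\mathcal N_{ij}$ of $\mathcal K_i$. Consider an index $\alpha=(i,j,\Gamma')$ with $\Gamma'\in\mathcal N_{ij}$. Put $\eta=2^{-j}$ and $S=(\Gamma')^{2\eta}$, and let $\nu$ be a separating field for $S$. On the compact set
$$\{x:S(x)\ne\emptyset,\ |x|_{Z(S)}\ge\eta\} \tag{3}$$
we have $|\nu|\ge c$ for some $c>0$. Here the distance to the empty set is $+\infty$. Define
$$X_\alpha(x):=\min\{1,|x|_{Z(S)}/\eta\}\,\frac{\nu(x)}{\max\{c,|\nu(x)|\}},$$
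with $X_\alpha=0$ on $Z(S)$. This field is continuous, takes values in $\overline{\mathcal B}$, and has norm $1$ on (3). Wherever it is nonzero, $\langle w,X_\alpha(x)\rangle>0$ for all $w\in\mathrm{co}\,S(x)$.

Give $X_\alpha$ the initial weight $p_0(\alpha)=2^{-i-j}/\#\mathcal N_{ij}$. These weights sum to $1$.

*Step 2: the query.* A *guess* is a pair $(U,Y)$ of the following kind. The set $U$ is a finite union of open balls with rational centers and radii, and $\overline U\subset\mathcal O$. The field $Y$ is polynomial with rational coefficients, has no zero on $\partial U$, and satisfies $\deg(Y,U)\ne0$. Enumerate the guesses and begin with the first.

At time $k$, let $\mu_{k,x}$ be the measure that puts mass $p_k(\alpha)|X_\alpha(x)|$ at $X_\alpha(x)$, for each $\alpha$. Let $\Lambda_k(x)\subset\overline{\mathcal B}$ be its set of centerpoints. This set is nonempty by (F5). It is convex, since the condition for each $u$ defines a half-space or the whole space.

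The graph of $\Lambda_k$ is closed. Indeed, the total mass is continuous in $x$, and $\mu_{k,x}\{y:\langle u,y-v\rangle\le0\}$ is a uniformly convergent sum of upper semicontinuous functions of $(x,v)$.

With the current guess $(U,Y)$, the rule queries a point $x_k\in\overline U$ such that
$$0\in\Lambda_k(x_k),\qquad\text{or}\qquad x_k\in\partial U\ \text{ and }\ -\lambda Y(x_k)\in\Lambda_k(x_k)\text{ for some }\lambda>0. \tag{4}$$
To see that such a point exists, let $S$ be the union of the graph of $\Lambda_k$ over $\overline U$ and the graph of $Y$ over $\partial U$. If (4) has no solution, then $Z(S)=\emptyset$. A separating field for $S$ then has no zero in $\overline U$ and has positive inner product with $Y$ on $\partial U$. This contradicts $\deg(Y,U)\ne0$.

*Step 3: the update.* If $x_k\in\partial U$ and $\langle w_k,Y(x_k)\rangle\le0$, pass to the next guess and keep the weights. Otherwise keep the guess and set
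$$p_{k+1}(\alpha)=p_k(\alpha)\cdot\begin{cases}1+|X_\alpha(x_k)|/n&\text{if }\langle w_k,X_\alpha(x_k)\rangle>0,\\ 1-|X_\alpha(x_k)|&\text{otherwise.}\end{cases} \tag{5}$$
When (5) is used, (4) provides $v\in\Lambda_k(x_k)$ with $\langle w_k,v\rangle\le0$. So the half-space $\{y:\langle w_k,y\rangle\le0\}$ carries at least the fraction $1/(n+1)$ of the total mass $m$ of $\mu_{k,x_k}$. The weight lost in (5) is therefore at least $m/(n+1)$. The weight gained is at most $\frac1n\cdot\frac{nm}{n+1}$. Hence
$$\sum_\alpha p_k(\alpha)\le1\qquad\forall k. \tag{6}$$

*Step 4: the count.* Choose a finite union $U$ of rational balls with $\mathcal A\subset U$ and $\overline U\subset\mathcal O$. Choose a rational polynomial field $Y$ close to $-\nabla V$ on $\partial U$. By Proposition 1, $(U,Y)$ is a guess, say the $i^*$-th. By (2) and compactness, there is $\delta^*\in(0,1/2]$ with $\langle w,Y(x)\rangle>0$ for all $x\in\partial U$ and $w\in F_{\delta^*}(x)$.

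This guess is never discarded. Thus there are fewer than $i^*$ changes of guess, and all iterates lie in the union $K$ of the first $i^*$ sets $\overline U$.

Let $\Gamma$ be the graph of $F$ over a compact cube containing $K+\overline{\mathcal B}$, and let $\Gamma\in\mathcal K_i$. Choose $\eta=2^{-j}\in(\delta/8,\delta/4]$ and $\Gamma'\in\mathcal N_{ij}$ within $\eta$ of $\Gamma$. For $\alpha=(i,j,\Gamma')$, the set $S$ of Step 1 satisfies $\Gamma^\eta\subset S\subset\Gamma^{3\eta}$.

The first inclusion gives $w_k\in\mathrm{co}\,S(x_k)$, so $p_k(\alpha)$ never decreases. The second shows that $|x_k|_{Z(S)}<\eta$ implies $0\in F_{4\eta}(x_k)\subset F_\delta(x_k)$. Consequently, if $0\notin F_\delta(x_k)$, then $|X_\alpha(x_k)|=1$. At such a step, either the guess changes or $p_k(\alpha)$ is multiplied by $1+1/n$.

Since $\log(1+1/n)\ge1/(n+1)$, inequality (6) yields
$$\#\{k:0\notin F_\delta(x_k)\}\le i^*+(n+1)\big((i+j)\log2+h(\mathcal K_i,2^{-j})\big).$$
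Proposition 2 completes the proof. ■

**Corollary 1** *Under the assumptions of Theorem 1, $|x_k|_{\mathcal A}\to0$ for every exact oracle. As $\varepsilon\downarrow0$, the number of $k$ with $|x_k|_{\mathcal A}>\varepsilon$ is*

- *$O(\log(1/\varepsilon))$ if $F$ is semialgebraic;*
- *$O(\log^{2n+1}(1/\varepsilon))$ if $F$ is subanalytic;*
- *$O(\varepsilon^{-\gamma})$ for every $\gamma>0$ if $F$ is definable in a polynomially bounded o-minimal structure.*

*If $F$ is semialgebraic and $\mathcal A$ is convex, every centerpoint $z_k$ of $x_0,\dots,x_{k-1}$ satisfies $|z_k|_{\mathcal A}\le Ce^{-ck}$ for some constants $C,c>0$.*

**Proof.** Let $E$ be the set of equilibria in $K$. Then $E\subset\mathcal A$ by (2). If $y_j\to y$, $\delta_j\to0$ and $0\in F_{\delta_j}(y_j)$, the basic conditions give $0\in F(y)$. With Theorem 1, this shows that $E\ne\emptyset$ and that
$$\rho(\delta):=\sup\{|x|_E:x\in K,\ 0\in F_\delta(x)\}\to0\quad\text{as }\delta\downarrow0.$$
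Convergence follows. The set $K$ is semialgebraic, so in the three listed cases (F1) gives $\rho(\delta)\le\delta^\theta$ for small $\delta$. Apply Theorem 1 with $\delta=\varepsilon^{1/\theta}$.

Finally, suppose $\mathcal A$ is convex and $|z_k|_{\mathcal A}>\varepsilon$. Some closed half-space with $z_k$ on its boundary misses $\mathcal A+\varepsilon\overline{\mathcal B}$. It contains at least $k/(n+1)$ iterates, so $k=O(\log(1/\varepsilon))$. ■

**Remark 3.2** These results apply with $\mathcal O=\mathbb R^n$ to the quasi-Newton inclusion of [24, Proposition 1] whenever its basin is $\mathbb R^n$. That inclusion is definable in any structure that defines $f$ and $\mathcal M$.

They also apply to $F=-\partial f$ for every coercive, locally Lipschitz, definable $f$ whose stationary points are all global minimizers. Regularity is not needed here, because the chain rule of [9, Theorem 5.8] gives $\frac{d}{dt}f(x(t))=-|\dot x(t)|^2$ almost everywhere along solutions, and hence Assumption 1. In neither application is $f$ evaluated. ■

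### 3.4 Lower bounds

The logarithmic bound is optimal, and it cannot be reached by tuning the steps in (1).

**Proposition 3** *(a) Fix any rule on $\mathbb R$, and run it with an exact oracle for $F(x)=-\partial|x-a|$. For almost every $a$, at least $\log_3(1/\varepsilon)-O(1)$ iterates satisfy $|x_k-a|>\varepsilon$.*

*(b) For each integer $p\ge1$ there is a continuous semialgebraic field $F$ on $\mathbb R^2$, with globally asymptotically stable origin, such that every sequence $x_{k+1}=x_k+\tau_kF(x_k)$ with $\tau_k\in\mathbb R$ and $|x_0|=1$ satisfies $|x_k|\ge(1+4^pk)^{-1/(4p)}$.*

**Proof.** (a) For $a$ outside a countable set, all answers are $\pm1$. Then $x_k$ lies in a fixed set of at most $2^k$ points. By the Borel–Cantelli lemma, almost every $a$ satisfies $|x_k-a|>3^{-k}$ for all large $k$.

(b) Let $F(x)=x^\perp-m(x)x$, where $x^\perp$ is $x$ rotated by a right angle and $m(x)=\min\{1,|x|^{2p}\}$. For every $\tau$,
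$$|x+\tau F(x)|^2=|x|^2\big((1-\tau m)^2+\tau^2\big)\ge|x|^2/(1+m^2).$$
Now $(1+m^2)^{2p}\le1+4^pm^2$ and $m^2\le|x|^{4p}$. So $|x_k|^{-4p}$ increases by at most $4^p$ per step. ■

## 4 A space-dilation algorithm

Suppose now that a compact cube $Q\subset\mathcal G$ with $\mathcal A\subset\mathrm{int}\,Q$ is known. After translation and scaling, $Q=[-1,1]^n$.

The polynomial vector fields of degree at most $d$ form a space of dimension $D=n\binom{n+d}{d}$. We identify a field $P$ with its vector of monomial coefficients, whose Euclidean norm is $\|P\|$. Define $\zeta(x,w)\in\mathbb R^D$ by $\langle\zeta(x,w),P\rangle=\langle w,P(x)\rangle$. For $x\in Q$ we have $|\zeta(x,w)|\le\sqrt D\,|w|$.

**Algorithm:** *Perform rounds $d=1,2,\dots$. In round $d$, first query a $(1/d)$-net $\{y_i\}\subset\partial Q$ of $O(d^{n-1})$ points, obtaining $v_i\in F(y_i)$. Set $P_0=0$, $M_0=I$ and $\beta=1+1/(2D^2)$. Then, for $k=0,1,\dots$:*

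1. *If $P_k$ has a zero in $Q$, find $x_k\in Q$ with $|P_k(x_k)|\le e^{-2d}$ and query $w_k\in F(x_k)$.*
2. *Otherwise, test whether $\langle v_i,P_k(x)\rangle\le0$ for some $i$ and some $x\in Q$ with $|x-y_i|\le1/d$. If not, abandon the round. If so, put $w_k=v_i$ and find $x_k\in Q$ with $|x_k-y_i|\le2/d$ and $\langle w_k,P_k(x_k)\rangle\le e^{-2d}|w_k|$.*
3. *Put $\zeta_k=\zeta(x_k,w_k)$ and $\rho_k=(\zeta_k^TM_k\zeta_k)^{1/2}$. If $\rho_k\le e^{-d}$, output $x_k$ and end the round. Otherwise set*
$$P_{k+1}=P_k+\frac{M_k\zeta_k}{(D+1)\rho_k},\qquad M_{k+1}=\frac{\beta D^2}{D^2-1}\Big(M_k-\frac{2}{D+1}\,\frac{M_k\zeta_k\zeta_k^TM_k}{\rho_k^2}\Big). \tag{7}$$

The update of $P_k$ has the variable-metric form of the core algorithm in [24], with the coefficients of a field in place of a point. By **work** we mean the number of oracle calls, arithmetic operations, comparisons and square roots on real numbers.

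**Theorem 2** *Let Assumption 1 hold with $\mathcal A\subset\mathrm{int}\,Q$ and $Q\subset\mathcal G$. Suppose that the oracle is exact and that $F$ has finitely many equilibria in $\mathcal A$. For all large $W$, the latest output $z(W)$ after work $W$ satisfies*

*(a) $|z(W)|_{\mathcal A}\le\exp(-W^\gamma)$ for some $\gamma>0$, if $F$ is semialgebraic;*

*(b) $|z(W)|_{\mathcal A}\le C_pW^{-p}$ for every $p$, if $F$ is definable in a polynomially bounded o-minimal structure.*

*The constants, and the threshold for $W$, depend on $F$ and $Q$ but not on the oracle.*

### 4.1 Separating fields of low degree

The proof rests on the following approximation result.

**Proposition 4** *Let $R\subset Q\times\mathbb R^n$ be compact and definable in an o-minimal structure. For each small $\delta>0$ there is a polynomial field $P$ of degree at most $\ell(\delta)$, with $\|P\|\le1$, such that*
$$\langle w,P(x)\rangle\ge e^{-\ell(\delta)}\qquad\text{whenever }(x,w)\in R,\ x\notin Z(R^\delta).$$
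*One can take $\ell(\delta)=O(\delta^{-\gamma})$ for any prescribed $\gamma>0$. If $R$ is semialgebraic, one can take $\ell(\delta)=(\log(1/\delta))^{O(1)}$.*

We first need a short list of rational formulas that approximate real roots.

**Lemma 1** *Fix $d\ge1$ and $L\ge1$. There is $C$ such that, for each $\eta\in(0,1/4)$, some list of at most $\log^C(1/\eta)$ quotients of polynomials in $d+1$ variables, of degrees at most $\log^C(1/\eta)$, has the following property. If $t\in[-L,L]$ is a root of a real polynomial $p$ of degree $d$, then some quotient is defined at the coefficients of $p$ and its value is within $\eta$ of $t$.*

**Proof.** We use induction on $d$, the case $d=1$ being clear. Let $s$ be the smaller of $1$ and the distance from $t$ to the real roots of $p',\dots,p^{(d-1)}$. Take the lists for these derivatives, with parameters $L+1$ and $\eta/2$, and add the constant $0$. If $s\le\eta/2$, one of their values is within $\eta$ of $t$. Otherwise one of their values, $b$, satisfies $|b-t|\le2Ls$.

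Consider the polynomials of degree less than $d$ and coefficient norm $1$ for which no derivative, including that of order zero, changes sign on $(-1,1)$. They form a compact set. None vanishes at $0$, since at a zero of order $j$ the derivative of order $j-1$ changes sign.

The polynomial $z\mapsto p'(t+sz)$ is a multiple of a member of this set. Hence $p(t+sz)/(sp'(t))=z+O(z^2)$ has coefficients bounded in terms of $d$. So there is $\kappa=\kappa(d)\in(0,1)$ such that Newton's method, started within $\kappa s$ of $t$, is well defined and reaches accuracy $\eta$ in $O(\log\log(1/\eta))$ steps.

One of the points $b+l\kappa2^{-i}$, with integers $0\le i\le\log_2(4/\eta)$ and $|l|\le4L/\kappa+1$, is such a starting point. To see this, take $s/2<2^{-i}\le s$. Add the resulting Newton iterates to the list. Each Newton step multiplies degrees by at most $d+1$, which gives the stated bounds. ■

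**Proof of Proposition 4.** Put $\eta=\delta/4$. The set $R$ is within Hausdorff distance $\eta$ of a union of $m$ compact *pieces* from a semialgebraic family that does not depend on $\eta$. If $R$ is semialgebraic, take $m=1$. In general, apply (F4) and replace each map by its Taylor polynomials of degree $r-1$ on cubes of side comparable to $\eta^{1/r}$. This gives $m=O(\eta^{-2n/r})$.

Call a quantity *moderate* if it is at most $Cm^c\log^C(1/\eta)$, where $c$ depends only on $n$ and $C$ is independent of $\eta$. Since $r$ is arbitrary, it suffices to find a moderate $\ell$.

Let $T$ be the union of the pieces, each enlarged by $2\eta$. Then $R^\eta\subset T\subset R^{3\eta}$. Let $L\ge1$ bound $|w|$ on $R^1$. Where $T(y)\neq\emptyset$, let $g(y)$ be the point of least norm in $\mathrm{co}\,T(y)$. We have
$$(x,w)\in R,\quad x\notin Z(R^\delta),\quad|y-x|\le\eta\quad\Longrightarrow\quad w\in T(y),\quad|g(y)|>\eta. \tag{8}$$
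Indeed, $|g(y)|\le\eta$ would give $T(y)-g(y)\subset R^{4\eta}(x)$, and so $x\in Z(R^\delta)$.

Call a vector $v$ *admissible at $y$* if $\langle w,v\rangle\ge\frac\eta2|v|$ for all $w\in T(y)$. Since $\langle w,g(y)\rangle\ge|g(y)|^2$ on $T(y)$, every $v$ within $\eta^2/(4L)$ of $g(y)$ is nonzero and admissible when $|g(y)|>\eta$.

*Step 1: candidates.* By Carathéodory's theorem, $g(y)$ is also the point of least norm obtained from some $n+1$ of the enlarged pieces. For each of the at most $m^{n+1}$ choices, that point is a semialgebraic function of $y$ of bounded complexity. Each coordinate $t$ of it therefore satisfies a nontrivial polynomial equation $p(y,t)=0$ of bounded degree. The leading coefficient in $t$ is nonzero for almost every $y$.

Apply Lemma 1 to each coordinate, with accuracy $\eta^2/(4nL)$. Multiply each resulting rational field by the square of a common denominator, and discard zero fields. We obtain a moderate number of polynomial fields of moderate degree, called *candidates*. For almost every $y$ with $|g(y)|>\eta$, some candidate is admissible at $y$. Scale each candidate so that its maximum norm on $2Q$ is $1$.

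*Step 2: sign conditions.* Apply quantifier elimination to the admissibility condition for each piece separately, and substitute the candidates. This gives nonzero polynomials $q_1,\dots,q_s$ whose signs, where none vanishes, determine which candidates are admissible. Include the squared norms of the candidates among the $q_l$. Both $s$ and a bound $\Delta$ on the degrees are moderate.

Normalize so that $\max_{2Q}|q_l|=1$, and put $q=\prod_lq_l$. For $\sigma\in\{\pm1\}^s$, let $P_\sigma$ be a candidate that is admissible where the signs are $\sigma$. Put $P_\sigma=0$ if there is none.

The Brudnyi–Ganzburg inequality [6] gives
$$\mathrm{vol}\{y\in2Q:|q_l(y)|\le t\}\le4n\,t^{1/\Delta}\,\mathrm{vol}(2Q).$$
If $|q|\le t^s$, then some $|q_l|\le t$. So there is a moderate integer $J$ for which $\{y\in2Q:|q(y)|\le2^{1-J}\}$ has less than half the volume of $\eta\overline{\mathcal B}$.

*Step 3: blending.* For a positive integer $a$, define
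$$\omega(z):=\prod_{j=0}^J(z+2^{-j})^{2a},\qquad H(y):=\sum_\sigma P_\sigma(y)\prod_{l=1}^s\omega(\sigma_lq_l(y)).$$
For $z\in[2^{-J},1]$ we have $\omega(-z)\le9^{-a}\omega(z)$. This is because all the ratios $|z-2^{-j}|/(z+2^{-j})$ are at most $1$, and one is at most $1/3$.

Suppose that $y\in2Q$, that $|q(y)|\ge2^{-J}$, and that some candidate is admissible at $y$. Then every $|q_l(y)|\ge2^{-J}$. Let $\sigma$ be the sign vector at $y$ and put $\Pi=\prod_l\omega(|q_l(y)|)$. For $w\in T(y)$,
$$\langle w,P_\sigma(y)\rangle\ge\tfrac\eta2|P_\sigma(y)|^2\ge\eta2^{-J-1},\qquad\Pi\ge2^{-2aJ(J+1)s}.$$
The other sign vectors have total weight at most $((1+9^{-a})^s-1)\Pi$. Choose a moderate $a$ with $L((1+9^{-a})^s-1)\le\eta2^{-J-2}$. Then, for a moderate integer $B$,
$$\langle w,H(y)\rangle\ge e^{-B}\quad\text{for all such $y$ and all }w\in T(y). \tag{9}$$
Enlarging $B$, we also have $L|H|\le L2^{s+2a(J+1)s}\le e^B$ on all of $2Q$.

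*Step 4: averaging.* Put $N=2B+1$. Let $P(x)$ be the average of $(2^Jq(y))^{2N}H(y)$ over $y\in x+\eta\overline{\mathcal B}$. This is a polynomial field of moderate degree.

Let $(x,w)\in R$ with $x\notin Z(R^\delta)$. By (8) and (9), the inner product of the integrand with $w$ is, almost everywhere,

- at least $4^Ne^{-B}$ where $|q|>2^{1-J}$, which is at least half of the ball;
- nonnegative where $2^{-J}\le|q|\le2^{1-J}$;
- at least $-e^B$ where $|q|<2^{-J}$.

Hence $\langle w,P(x)\rangle\ge\frac124^Ne^{-B}-e^B\ge1$. Also $\max_Q|P|\le4^{JN}e^B$. The coefficient norm exceeds this maximum by at most a factor exponential in the degree, so $\log(1+\|P\|)$ is moderate. Dividing $P$ by $1+\|P\|$ finishes the proof. ■

### 4.2 Convergence and stopping

**Proof of Theorem 2.** Let $L\ge1$ bound $F$ on $Q$.

*Cost of a round.* From (7),
$$M_{k+1}^{-1}=\frac{1-D^{-2}}{\beta}\Big(M_k^{-1}+\frac2{D-1}\frac{\zeta_k\zeta_k^T}{\rho_k^2}\Big), \tag{10}$$
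and
$$\frac{\det M_{k+1}}{\det M_k}=\beta^D(1+1/D)^{-(D+1)}(1-1/D)^{-(D-1)}\le e^{-1/(2D)}.$$
After $k$ updates, the arithmetic–geometric mean inequality and (10) give
$$De^{k/(2D^2)}\le\mathrm{tr}\,M_k^{-1}\le D+2kL^2De^{2d}.$$
So every round ends after $O(dD^2)$ updates. It follows from (7) that $\|P_k\|\le e^{O(d)}$.

Steps 1 and 2 require deciding whether systems of polynomial inequalities in $n$ variables have a solution in $Q$, and approximating one to accuracy $e^{-O(d)}$. For fixed $n$, this takes work polynomial in the degree, the number of inequalities and the logarithm of the inverse accuracy [21]. The first $d$ rounds thus cost $O(d^{c})$, with $c$ depending only on $n$.

*Late rounds are not abandoned.* By (2), there is $h>0$ with $\langle\nabla V(x),w\rangle<0$ whenever $x\in Q$ is within $h$ of $\partial Q$ and $w\in F(x+h\overline{\mathcal B})$. Let $d\ge2/h$, and suppose the test in step 2 fails. At each $x\in\partial Q$, some $v_i$ then has positive inner product with both $P_k(x)$ and $-\nabla V(x)$. By Proposition 1, $P_k$ has nonzero degree on $Q$ and hence a zero. So step 1 would have applied.

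*A comparison field.* Let $R$ be the union of the graph of $F$ over $Q$ and the set
$$\{(x,w):x\in Q,\ w\in F(y)\text{ for some }y\in\partial Q\text{ with }|x-y|\le h\}.$$
This set is compact and definable, and it contains every pair $(x_k,w_k)$. By the choice of $h$, $Z(R)$ is the set $E\subset\mathcal A$ of equilibria in $Q$. This set is finite by assumption, and nonempty by the proof of Corollary 1.

Let $\psi$ be the positive multiple of $\prod_{a\in E}|x-a|^2$ whose coefficients have absolute sum $1$. By compactness and (F1), $\psi\le\delta^\theta$ on $Q\cap Z(R^\delta)$ for small $\delta$.

In case (a), put $\delta=\exp(-d^{\gamma'})$ with a small fixed $\gamma'\in(0,1)$. In case (b), put $\delta=d^{-p'}$ with any fixed $p'>0$. For large $d$, Proposition 4 gives a field $P$ with $\ell(\delta)\le d/8$. Define
$$P^*:=\psi^NP,\qquad N:=\Big\lceil\frac{3d}{\theta\log(1/\delta)}\Big\rceil=o(d).$$
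For large $d$, this field has degree at most $d$, and $\|P^*\|\le1$. We have $\psi^N\le e^{-3d}$ on $Q\cap Z(R^\delta)$. Where $\psi>\delta^{\theta/12}$, we have $\psi^N\ge e^{-d/4}\delta^{\theta/12}\ge e^{-3d/8}$. Thus, for all $(x,w)\in R$,
$$\langle w,P^*(x)\rangle\ge-L\sqrt D\,e^{-3d},\qquad\text{and}\qquad\langle w,P^*(x)\rangle\ge e^{-d/2}\ \text{ if }\psi(x)>\delta^{\theta/12}. \tag{11}$$

*The ellipsoids contain $P^*$.* Put
$$u_k=(P^*-P_k)^TM_k^{-1}(P^*-P_k),\qquad a_k=\langle\zeta_k,P^*-P_k\rangle/\rho_k.$$
Then $u_0\le1$. Suppose that $u_k\le1$ and $\rho_k>e^{-d}$. The Cauchy–Schwarz inequality gives $a_k\le1$. Steps 1 and 2 ensure $\langle\zeta_k,P_k\rangle\le Le^{-2d}$. So (11) gives $a_k\ge-2Le^{-d}\ge-1/(6D^2)$ for large $d$. Expanding with (7) and (10),
$$\beta u_{k+1}=(1-D^{-2})u_k+D^{-2}+\frac{2(D+1)}{D^2}\,a_k(a_k-1)\le1+\frac1{2D^2}=\beta.$$
Hence $u_k\le1$ throughout the round.

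*The output.* When the round ends,
$$\langle w_k,P^*(x_k)\rangle\le\rho_k+Le^{-2d}<e^{-d/2}.$$
By (11), $\psi(x_k)\le\delta^{\theta/12}$. Therefore $|x_k|_{\mathcal A}\le C\delta^{\theta/(24\,\#E)}$. After work $W$, the last completed round has index at least a constant times $W^{1/c}$. The two choices of $\delta$ now give (a) and (b). ■

## 5 Conclusion

For globally asymptotically stable semialgebraic inclusions, the information used by the Euler scheme suffices to keep all but $O(\log(1/\varepsilon))$ iterates within $\varepsilon$ of the attractor, and this order is optimal. Subpolynomial bounds for approximate equilibria hold in every o-minimal structure.

Some features of [24, Theorem 2] are not recovered. We do not treat basins with zero Euler characteristic, such as that of an attracting periodic orbit. Theorem 1 limits the number of excursions but not the times at which they occur, so it is not a Lyapunov stability statement. Our constants are not explicit, and we make no claim of efficiency in high dimension. We do not know whether the logarithmic count can be attained with polylogarithmic work.

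## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B.H. Zhang. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432, 2025.

[2] R. Beigel, N. Reingold and D. Spielman. PP is closed under intersection. *J. Comput. System Sci.*, 50 (1995).

[3] M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44 (2005).

[4] E. Bierstone and P.D. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67 (1988).

[5] J. Bolte, T. Le, E. Moulines and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517, 2024.

[6] Yu.A. Brudnyi and M.I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya*, 7 (1973).

[7] X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. *Proc. STOC*, 2024.

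[8] E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

[9] D. Davis, D. Drusvyatskiy, S. Kakade and J.D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 20 (2020).

[10] D. Davis and L. Jiang. A nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. arXiv:2205.00064, 2022.

[11] L. van den Dries. *Tame topology and o-minimal structures*. Cambridge University Press, 1998.

[12] Y. Freund, R.E. Schapire, Y. Singer and M.K. Warmuth. Using and combining predictors that specialize. *Proc. STOC*, 1997.

[13] R.K. Goebel and A.R. Teel. Chain transitivity in generalized hybrid dynamics with application to simulation and stochastic approximation of hybrid systems. arXiv:2604.08807, 2026.

[14] A.N. Kolmogorov and V.M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14 (1959).

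[15] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

[16] D.J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11 (1964).

[17] C.H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *J. ACM*, 55 (2008).

[18] J. Pila and A.J. Wilkie. The rational points of a definable set. *Duke Math. J.*, 133 (2006).

[19] R. Rado. A theorem on general measure. *J. London Math. Soc.*, 21 (1946).

[20] J. Renegar. On the worst-case arithmetic complexity of approximating zeros of polynomials. *J. Complexity*, 3 (1987).

[21] J. Renegar. On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.*, 21 (1992).

[22] N.Z. Shor. *Minimization methods for non-differentiable functions*. Springer, 1985.

[23] A. Soleymani, G. Farina and P. Jaillet. Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691, 2026.

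[24] A.R. Teel. Lyapunov methods in nonsmooth optimization, Part I: Quasi-Newton algorithms for Lipschitz, regular functions. *Proc. 39th IEEE Conf. on Decision and Control*, 2000.

[25] A.R. Teel and L. Praly. A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions. *ESAIM Control Optim. Calc. Var.*, 5 (2000).

[26] V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. *Proc. AISTATS*, 2005.

[27] A.J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9 (1996).

[28] B.H. Zhang, I. Anagnostides, E. Tewolde, R.E. Berker, G. Farina, V. Conitzer and T. Sandholm. Learning and computation of $\Phi$-equilibria at the frontier of tractability. arXiv:2502.18582, 2025.

[29] Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.
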